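\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\dist}{\mathrm{dist}}

\title{Randomized projection methods for convex feasibility problems:\\
a convergence proof without martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minibatch projection algorithm of Necoara, Richt\'arik and Patrascu
converges almost surely, with explicit sublinear and linear rates, for
stepsizes that may be much larger than $2$. Such steps can move the iterates
away from the feasible set. The usual convergence proof therefore applies the
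supermartingale convergence theorem at each feasible point and then merges the
exceptional null sets by a density argument. We prove the full result, with
the same hypotheses and constants, without either step. The squared distance
to any feasible point grows by at most the squared length of the step, and the
estimate behind the rates shows that these squared lengths are summable. Adding
the tail of their series to the squared distance gives a monotone sequence
along almost every trajectory, and convergence follows at once.
\end{abstract}

\section{Introduction}

The \textit{convex feasibility problem} asks for a point common to a family of
closed convex sets. When the family is large, it is natural to project onto a
few randomly chosen members at a time. Linear rates for one projection per
iteration were obtained in \cite{StrVer} for linear equations, in
\cite{LevLew} for linear inequalities and in \cite{Ned} for more general
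convex sets. Necoara, Richt\'arik and Patrascu \cite{NRP} average $N$ random
projections and extrapolate. Their main result, Theorems 8 and 9 of
\cite{NRP}, consists of a descent inequality, almost sure convergence, a
sublinear rate and, under linear regularity, a linear rate. (Theorem numbers
and comments refer to the arXiv version of that paper.)

For stepsizes at most $2$, no step increases the distance to a feasible point.
This property, called \textit{Fej\'er monotonicity}, allows one to study each
trajectory separately, as is done in \cite{HLS} for random paracontractions.
It fails for the larger stepsizes that are a principal feature of \cite{NRP},
see Example~\ref{ex} below. The shortest complete proof of almost sure
convergence that we know for this range has three stages. First, the
supermartingale convergence theorem \cite{RobSie} shows that $\|x^k-z\|$
converges almost surely for each fixed feasible $z$. Second, since the
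exceptional null set depends on $z$, one passes to a countable dense set of
feasible points and recovers the others by approximation. Third, one takes
for $z$ a cluster point of the trajectory. The argument in \cite{NRP} omits the
second stage and ends with a convergent subsequence. It is completed by the
theory of stochastic quasi-Fej\'er sequences of Combettes and Pesquet
\cite[Proposition 2.3]{ComPes}. The recent framework \cite{ComMad}, which also
allows relaxation parameters above $2$, rests on the same proposition, and the
quantitative approach of \cite{NPP} uses Ville's inequality for
supermartingales.

\vspace{5pt}
\noindent\textit{Contributions}. We reprove both theorems of \cite{NRP} in
full. Our proof relates to the earlier ones as follows.

\noindent $(i)$ The first two stages above are removed. Their place is taken by
the fact that a nonnegative random variable with finite mean is finite almost
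surely, applied once, to a series that does not involve $z$. This is the main
simplification.

\noindent $(ii)$ The descent inequality, almost sure convergence and both rates
are read off from a single inequality, \eqref{path}, valid for every outcome and
every feasible point. For the rates, the underlying computation is the usual
expansion of a square, as in \cite{NRP}, and we only shorten it.

\noindent $(iii)$ The monotone sequence used in the proof also gives mean-square
convergence without linear regularity, and a bound on the whole tail of the
trajectory (Corollary~\ref{cor:tail}).

The deterministic device we use is classical. Sequences that are Fej\'er
monotone up to summable errors are surveyed in \cite{Com}, and squared step
lengths serve as the errors in the analysis of the subgradient method in
\cite{AIS}. Adding the tail of an error series to obtain monotonicity is also
standard, see \cite{PisPow} for a stochastic instance. What we add is the
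observation that almost every trajectory of the extrapolated minibatch method
is such a sequence, although its stepsizes do not decay. We have not found this
observation in the literature.

\vspace{5pt}
\noindent\textit{Notations}. We work in $\R^n$ with the Euclidean scalar product
and norm. For a nonempty closed convex set $C$, we write $\Pi_C$ for the
projection and $\dist_C$ for the distance function. The only property of
$\Pi_C$ that enters the estimates is its optimality condition:
$\langle x-\Pi_C(x),\Pi_C(x)-z\rangle\ge0$ for all $z\in C$.

\section{Problem formulation}

We seek a point in a nonempty closed convex set $\cX\subseteq\R^n$. We are given
a probability space $(\Omega,\Prob)$ and closed convex sets
$\cX_S\supseteq\cX$, for $S\in\Omega$. As is implicit in \cite{NRP}, the map
$(S,x)\mapsto\Pi_{\cX_S}(x)$ is assumed measurable. For $S\sim\Prob$ define:
\[
r_S(x)=x-\Pi_{\cX_S}(x),\qquad
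F(x)=\frac12\Exp{\|r_S(x)\|^2}=\frac12\Exp{\dist^2_{\cX_S}(x)}.
\]
Since $\|r_S(x)\|\le\dist_\cX(x)$, the function $F$ is finite and its minimum
value is $F^*=0$.

\subsection{Exactness and conditioning}

We recall three notions from \cite{NRP}. The zero set of $F$ is
$\cY=\{x:\Prob(x\in\cX_S)=1\}$, and \textit{exactness} means that $\cY=\cX$.
\textit{Linear regularity} is the stronger requirement that, for some
$0<\kappa<\infty$:
\begin{equation}\label{linreg}
\dist_\cX^2(x)\le 2\kappa F(x)\qquad\forall x\in\R^n.
\end{equation}
Neither property is assumed unless we say so. Finally, $\gamma\in[0,1]$ denotes
a constant such that:
\begin{equation}\label{gamma}
\|\Exp{r_S(x)}\|^2\le 2\gamma F(x)\qquad\forall x\in\R^n.
\end{equation}
The value $\gamma=1$ is always admissible. Any admissible value may be used
below, including the smallest one, which is the choice made in \cite{NRP}.

\subsection{Properties of the function $F$}

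\begin{lemma}\label{lem}
The function $F$ is convex and continuous. Moreover, for all $x\in\R^n$,
$z\in\cX$ and $S\in\Omega$:
\begin{align}
\|r_S(x)\|^2&\le\langle r_S(x),x-z\rangle,\label{proj}\\
F(x)&\le\frac\gamma2\,\dist^2_\cX(x).\label{upper}
\end{align}
\end{lemma}

\noindent\textit{Proof}: Each $\dist^2_{\cX_S}$ is the square of a nonnegative
convex function. Hence $F$ is convex and, being finite on $\R^n$, continuous.
Inequality \eqref{proj} is the optimality condition for $\Pi_{\cX_S}(x)$.
Its expectation at $z=\Pi_\cX(x)$, together with the Cauchy--Schwarz inequality
and \eqref{gamma}, gives $2F(x)\le\sqrt{2\gamma F(x)}\,\dist_\cX(x)$, which is
\eqref{upper}. \qed

\section{Stochastic Projection Algorithm}

The method of \cite{NRP} can be written as follows.

\begin{center}
\framebox{\parbox{12.5cm}{
\begin{center}\textbf{Algorithm SPA}\end{center}
Fix $x^0\in\R^n$, an integer $N\ge1$ and positive numbers
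$\{\alpha_k\}_{k\ge0}$. At iteration $k\ge0$:
\begin{enumerate}
\item Sample $S_1^k,\dots,S_N^k\sim\Prob$, independently of each other and of
the past.
\item Set $\displaystyle x^{k+1}=x^k-\frac{\alpha_k}{N}\sum_{i=1}^N r_i^k$,
where $r_i^k=r_{S_i^k}(x^k)$.
\end{enumerate}
}}
\end{center}

\noindent For $z\in\cX$ we have $\|x^{k+1}-z\|\le(1+\alpha_k)\|x^k-z\|$, so each
$x^k$ is a bounded random variable. We put
$\gamma_N=\frac1N+\left(1-\frac1N\right)\gamma$. The stepsize rule of
\cite{NRP} is:
\begin{equation}\label{step}
\delta\le\alpha_k\le\frac{2}{\gamma_N}-\delta\quad\forall k\ge0,
\qquad\text{for some } 0<\delta\le\frac1{\gamma_N}.
\end{equation}

\subsection{Interpretation}

Under \eqref{step} the trajectories need not be Fej\'er monotone, even for the
stepsize $1/\gamma_N$ that optimizes the bounds.

\begin{example}\label{ex}
Let $n=N=4$ and $\cX=\{0\}$, and sample uniformly from the four hyperplanes
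$\cX_i=\{x:x_i=0\}$. Then $\Exp{r_S(x)}=x/4$ and $2F(x)=\|x\|^2/4$, so that
$\gamma=1/4$ and $\gamma_N=7/16$. Take $\alpha_k=16/7$ and $x^0=(1,0,0,0)$.
With positive probability the first $4k$ samples all select $\cX_1$, and then
$x^k=(-9/7)^kx^0$.
\end{example}

\noindent However, by \eqref{proj}, a step always has nonnegative scalar product
with $z-x^k$, for every $z\in\cX$. It can increase the distance to $z$ only by
overshooting, and the increase of the squared distance is at most the squared
length of the step. This bound is the same for all $z$, so it suffices to
control one series.

\subsection{Convergence analysis}

We begin with the asymptotic result.

\begin{theorem}[{\cite[Theorem 8]{NRP}}]\label{thm:as}
For any positive stepsizes, the iterates of \textbf{SPA} satisfy, for all
$k\ge0$ and $z\in\cX$:
\begin{equation}\label{descent}
\Exp{\|x^{k+1}-z\|^2\mid x^k}\le\|x^k-z\|^2
-2(2\alpha_k-\alpha_k^2\gamma_N)F(x^k).
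\end{equation}
The coefficient $2\alpha_k-\alpha_k^2\gamma_N$ is positive for
$\alpha_k<2/\gamma_N$ and largest for $\alpha_k=1/\gamma_N$. Under
\eqref{step}, $F(x^k)\to0$ almost surely. If exactness also holds, then $x^k$
converges almost surely to a random point $\bar x\in\cX$.
\end{theorem}

\noindent\textit{Proof}: \textit{One step.} Let
$R_k=\frac1N\sum_{i=1}^N\|r_i^k\|^2$ and $\varepsilon_k=\|x^{k+1}-x^k\|^2$.
Expanding the square and using \eqref{proj}, we get for every outcome of the
sampling:
\begin{equation}\label{path}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\alpha_kR_k+\varepsilon_k
\qquad\forall z\in\cX.
\end{equation}
Given $x^k$, the vectors $r_i^k$ are independent and identically distributed.
Hence $\Exp{R_k\mid x^k}=2F(x^k)$ and, by \eqref{gamma}:
\begin{equation}\label{moment}
\Exp{\varepsilon_k\mid x^k}
=\alpha_k^2\left(\frac{2F(x^k)}{N}
+\frac{N-1}{N}\left\|\Exp{r_1^k\mid x^k}\right\|^2\right)
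\le2\alpha_k^2\gamma_NF(x^k).
\end{equation}
Taking conditional expectations in \eqref{path} proves \eqref{descent}. The
claims about the coefficient follow by writing it as
$\gamma_N\alpha_k(2/\gamma_N-\alpha_k)$. Under \eqref{step}, assumed from now on,
it is at least $\delta\gamma_N\alpha_k$.

\smallskip
\noindent\textit{Summation.} Let $d_k=\Exp{\dist_\cX^2(x^k)}$. Minimize both
sides of \eqref{path} over $z\in\cX$ and take expectations:
\begin{equation}\label{sum}
d_{k+1}\le d_k-2\delta\gamma_N\alpha_k\Exp{F(x^k)},
\qquad\text{hence}\qquad
\sum_{k=0}^\infty\alpha_k\Exp{F(x^k)}\le\frac{d_0}{2\delta\gamma_N}.
\end{equation}
We have $\alpha_k\ge\delta$, and
$\Exp{\varepsilon_k}\le4\alpha_k\Exp{F(x^k)}$ by \eqref{moment} and
$\alpha_k\gamma_N\le2$. So the nonnegative series
$\sum_k\left(F(x^k)+\varepsilon_k\right)$ has finite mean, and is finite almost
surely.

\smallskip
\noindent\textit{One trajectory.} Fix an outcome for which this series is finite.
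Then $F(x^k)\to0$ and $T_k=\sum_{j\ge k}\varepsilon_j\to0$. Since $R_k\ge0$,
inequality \eqref{path} shows that:
\begin{equation}\label{mono}
\|x^k-z\|^2+T_k\quad\text{is nonincreasing in $k$, for every } z\in\cX.
\end{equation}
Thus $\{x^k\}$ is bounded and has a cluster point $\bar x$. By continuity
$F(\bar x)=0$, so exactness gives $\bar x\in\cX$. For $z=\bar x$, the monotone
sequence \eqref{mono} has a subsequence tending to $0$, and therefore tends
to $0$. Hence $x^k\to\bar x$. As an almost sure limit of random variables,
$\bar x$ is a random variable. \qed

\medskip
\noindent Both rates are now contained in \eqref{sum}.

\begin{theorem}[{\cite[Theorem 9]{NRP}}]\label{thm:rates}
Let the stepsizes of \textbf{SPA} satisfy \eqref{step}.
\begin{enumerate}
\item[$(i)$] For $k\ge1$, put $\Sigma_k=\sum_{i=0}^{k-1}\alpha_i$ and
$\hat x^k=\frac1{\Sigma_k}\sum_{i=0}^{k-1}\alpha_ix^i$. Then:
\[
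\Exp{F(\hat x^k)}-F^*\le\frac{\dist_\cX^2(x^0)}{2\delta\gamma_N\Sigma_k}.
\]
Under exactness, $\hat x^k\to\bar x\in\cX$ almost surely.
\item[$(ii)$] Suppose that \eqref{linreg} holds, and put
$q=1-\delta^2\gamma_N/\kappa$. Then, for all $k\ge0$:
\[
\Exp{\dist_\cX^2(x^{k+1})}\le q\,\Exp{\dist_\cX^2(x^k)},\qquad
\Exp{F(x^k)}-F^*\le q^k\,\frac{\gamma\,\dist_\cX^2(x^0)}{2}.
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof}: $(i)$ By convexity,
$\Sigma_kF(\hat x^k)\le\sum_{i<k}\alpha_iF(x^i)$, and \eqref{sum} gives the
bound. Since $\Sigma_k\ge k\delta\to\infty$, the weighted averages $\hat x^k$
converge to $\bar x$ whenever $x^k$ does.

\noindent $(ii)$ Inserting
$2\alpha_kF(x^k)\ge(\delta/\kappa)\dist_\cX^2(x^k)$ in \eqref{sum} gives
$d_{k+1}\le qd_k$. Hence $d_k\le q^kd_0$ (if $q<0$, the recursion forces every
$d_k$ to vanish). Now apply \eqref{upper}. \qed

\medskip
\noindent This completes the proof of the main result of \cite{NRP}. Its
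optimal-stepsize form is a special case.

\begin{corollary}[{\cite[Corollary 6]{NRP}}]\label{cor:opt}
For $\alpha_k=1/\gamma_N$ we have
$\Exp{F(\hat x^k)}\le\gamma_N\dist_\cX^2(x^0)/(2k)$. Under \eqref{linreg}, the
bounds of Theorem~\ref{thm:rates}$(ii)$ hold with $q=1-1/(\gamma_N\kappa)$.
\end{corollary}

\noindent\textit{Proof}: Take $\delta=1/\gamma_N$, so that
$\Sigma_k=k/\gamma_N$. \qed

\medskip
\noindent Property \eqref{mono} also confines the whole future of a trajectory to
an explicit ball. This yields a conclusion that is not stated in \cite{NRP}.
It may be compared with \cite[Theorem 3.3]{ComMad}, where mean-square
convergence of a general scheme is derived from the hypothesis
$\liminf_k d_k=0$.

\begin{corollary}\label{cor:tail}
Under \eqref{step} and exactness:
\[
\Exp{\sup_{l\ge k}\|x^l-\bar x\|^2}
\le\frac{8}{\delta\gamma_N}\Exp{\dist_\cX^2(x^k)}\longrightarrow0
\qquad\text{as }k\to\infty.
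\]
Under \eqref{linreg}, this bound is at most
$8q^k\dist_\cX^2(x^0)/(\delta\gamma_N)$.
\end{corollary}

\noindent\textit{Proof}: By \eqref{mono}, the closed ball with center
$\Pi_\cX(x^k)$ and squared radius $\dist_\cX^2(x^k)+T_k$ contains $x^l$ for all
$l\ge k$, and hence contains $\bar x$. So the left hand side is at most
$4(d_k+\Exp{T_k})$. From \eqref{moment}, \eqref{sum} and \eqref{step}:
\[
\Exp{\varepsilon_j}\le\frac{\alpha_j}{\delta}(d_j-d_{j+1})
\le\left(\frac{2}{\delta\gamma_N}-1\right)(d_j-d_{j+1}).
\]
Summing over $j\ge k$ gives $d_k+\Exp{T_k}\le2d_k/(\delta\gamma_N)$, which proves
the inequality. Further, $\dist_\cX^2(x^k)\to0$ almost surely, and by
\eqref{mono} it is bounded by the integrable variable $\dist_\cX^2(x^0)+T_0$.
Dominated convergence gives $d_k\to0$. The last claim follows from
$d_k\le q^kd_0$. \qed

\subsection{Average Projection algorithm: $N=\infty$}

The proof also covers the deterministic iteration
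$x^{k+1}=x^k-\alpha_k\Exp{r_S(x^k)}$, where the expectation is over $S$ and
$\gamma>0$. Here \eqref{path} holds with $R_k=2F(x^k)$, by averaging
\eqref{proj}, and $\varepsilon_k\le2\alpha_k^2\gamma F(x^k)$ by \eqref{gamma}.
The arguments above therefore apply with $\gamma$ in place of $\gamma_N$. Under
\eqref{linreg}, the stepsize $1/\gamma$ gives the factor
$q=1-1/(\gamma\kappa)$ of \cite[Theorem 10]{NRP}.

\section{Conclusions}

We have derived the convergence theory of \textbf{SPA}, over its full stepsize
range, from the inequality \eqref{path} and the second moment \eqref{moment}.
The sum that gives the sublinear rate also bounds the total overshoot of a
trajectory, which reduces almost sure convergence to a remark about monotone
real sequences. The argument depends on \eqref{proj} holding for every sample,
that is, on the inclusion $\cX\subseteq\cX_S$. It does not replace the
supermartingale theory for methods whose steps point towards the solutions only
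on average.

\end{document}
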